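# Optimal Zero-Error Coverage Depth of Long Composite DNA Strands over at Most 17 Base Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position of a composite DNA strand holds a mixture of $q$ base symbols, and each read reveals one sample of it. We minimize, over all mixtures and all codes of a given rate, the expected number of noiseless reads needed to recover a strand with certainty, as the strand length tends to infinity. For $q\le 17$, which includes the four nucleotides, we determine this minimum at every rate apart from a sequence of jump points, given in closed form. Uniform mixtures on subsets attain it. The main tool is a sharp lower bound on the entropy of the set of values seen in $n$ samples from an arbitrary finite distribution. For every $q$, uniform mixtures lose at most $3\ln q+3$ nats per position under certain recovery. They also achieve the exact Shannon capacity of the channel with $n$ reads if $n\le4$, or if $n\le(1-\varepsilon)\,4\sqrt{q/e}/\ln q$ and $q$ is large enough in terms of $\varepsilon$.

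## I. Introduction

Composite DNA lowers the synthesis cost of DNA storage by writing a mixture of nucleotides in each cycle [2], [3]. Its combinatorial version uses equal parts of a subset of a library of shortmers [4]. In both cases the saving is paid for in sequencing, because one read shows only one component of each mixture.

Cohen and Yaakobi [1] studied two sides of this tradeoff. They computed the expected number of reads that recovers a strand of uniform mixtures, in full or in a prescribed number of positions. For full recovery this number grows logarithmically with the strand length. They also asked which mixtures should be used, and found optimal alphabets for decoding a single position in several cases. Together, these problems lead to the question studied here: *how few reads suffice at a given information rate, when both the mixtures and the code may be chosen freely?*

Earlier work fixes the mixtures or allows decoding errors. For uniform mixtures of one fixed size, the distribution of the coverage is studied in [5], the capacity in [6], and error-correcting codes in [7]. For arbitrary mixtures, the Shannon capacity is computed numerically in [8] and bounded in [9]. Exact values for $q=2$ and at most three reads appear in [10].

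We answer the question for certain recovery of long strands from noiseless reads when $q\le17$. For real $x$ let

$$\sigma_k(x)\triangleq\sum_{j=1}^k(-1)^{k-j}\binom kj j^x ,$$

so that $\sigma_k(n)$ counts the surjections from $n$ points onto $k$ points. For $1\le k\le n$ define

$$\rho_k\triangleq\frac{n\,\sigma_k'(n)}{\sigma_k(n)},\qquad \Lambda_q(n)\triangleq\ln\sum_{k=1}^{\min\{n,q\}}\binom qk\sigma_k(n)\,e^{-\rho_k},\tag{1}$$

and put $\Lambda_q(0)=0$. Our main result is that at every rate strictly between $\Lambda_q(n-1)$ and $\Lambda_q(n)$, the optimal expected number of reads tends to $n$. Uniform mixtures attain this limit, so unequal mixing ratios give no advantage. The codes are shown to exist and are not constructed explicitly.

Several ideas come from earlier work. Passing from small error to no undetected error for channels of product form is due to Csiszár and Narayan [11]. Solving the capacity conditions by inverting the channel matrix is Muroga's method [12]. The case $n=2$ of our entropy bound is an inequality of Harremoës and Topsøe [13]. The main new step is that bound for every $n$, which gives a converse for all mixtures at once.

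Section II defines the channel, and Section III reduces the coverage problem to two capacities. Section IV proves the entropy bound, and Section V derives the main result. Section VI treats decoders that may err, and Section VII treats large base alphabets. Two proofs are deferred to the appendices.

## II. The Composite DNA Channel and Its Capacities

Logarithms are natural, $h$ is the binary entropy function, and $(x)_k=x(x-1)\cdots(x-k+1)$. The *base alphabet* is $\Sigma_q=\{1,\dots,q\}$, with $q\ge2$. A *composite symbol* is a distribution $p$ on $\Sigma_q$. It is *uniform of weight $\omega$* if it is the uniform distribution on a set $A$ of size $\omega$, and we then identify it with $A$.

Reading $p$ a total of $n$ times gives independent samples $X^n=(X_1,\dots,X_n)$. The *observed set* is $B=\{X_1,\dots,X_n\}$, and $K=|B|$. Denote the law of $B$ by $W_p$. For a uniform symbol,

$$W_A(B)=\sigma_{|B|}(n)\,|A|^{-n}\qquad(\emptyset\ne B\subseteq A),\tag{2}$$

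and $B$ is a sufficient statistic for $A$. Maximizing over input distributions, define

$$U_q(n)\triangleq\max I(A;B),\qquad S_q(n)\triangleq\max I(p;B),\qquad C_q(n)\triangleq\max I(p;X^n).$$

The first maximum allows only uniform symbols, of any weights. The other two allow all composite symbols. Thus $U_q(n)\le S_q(n)\le C_q(n)$, and $C_q(n)$ is the Shannon capacity of the composite DNA channel. All three are $0$ for $n=0$. By concavity, optimal inputs may be taken invariant under permutations of $\Sigma_q$.

We use two standard facts about a compact family of laws $\{W_p\}$ on a finite output set [14], [15]. Its capacity equals $\min_Q\max_pD(W_p\|Q)$. Moreover, the output law of every optimal input attains this minimum.

## III. The Coverage Depth Problem for Composite Codes

A *composite code* of length $\ell$ is a finite set of length-$\ell$ sequences of composite symbols. A uniformly chosen codeword is synthesized, and every read samples all its positions independently. A codeword is *consistent* with the reads if, at each position, its support contains the observed set. Let $T$ be the first time at which only one codeword is consistent. A decoder that is never wrong can stop at time $T$ and no earlier.

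**Problem 1.** Given $q$ and a rate $R>0$, let $E_q(\ell,R)$ be the infimum of $\mathbf E[T]$ over all composite codes of length $\ell$ and size at least $e^{\ell R}$. Find its limit as $\ell\to\infty$.

**Example 1.** Take all sequences of uniform symbols of a weight $\omega<q$. Then $\mathbf E[T]$ is the coverage depth $E(\ell,\omega)$ of [1]. For $q=4$ and $\omega=2$, the rate is $\ln 6$ and $\mathbf E[T]=\log_2\ell+O(1)$.

The next theorem bounds the answer to Problem 1 by the capacities of Section II.

**Theorem 1.** Let $n\ge1$.

1. If $R<U_q(n)$, then $\limsup_\ell E_q(\ell,R)\le n$, and uniform symbols suffice.
2. If $R>S_q(n-1)$, then $\liminf_\ell E_q(\ell,R)\ge n$.
3. If $R>C_q(n-1)$, then $n-o(1)$ expected reads are needed at rate $R$ by every code, stopping rule and decoder with vanishing average error probability.

*Proof.* 1) Take a code for the channel (2) with rate strictly between $R$ and $U_q(n)$ and maximal error probability $P_e\le e^{-c\ell}$, where $c>0$ [14]. At the cost of a polynomial factor in its size, pass to a subcode whose codewords all have the same number of symbols of each weight.

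By (2), all consistent codewords are now equally likely. Whenever two are consistent, any decoder errs with conditional probability at least $1/2$. Hence $\mathbf P[T>n]\le2P_e$.

If $T>n$, keep reading until every element of every support has appeared. This takes at most $\ell q^2$ further reads in expectation. It identifies the codeword, since all codewords have the same total weight. Therefore $\mathbf E[T]\le n+2\ell q^2e^{-c\ell}$.

2) The case $n=1$ is trivial. Otherwise, consider the channel $p\mapsto B$ with $n-1$ reads. Let $S$ be its capacity and $Q$ its optimal output law. Under $W_p$, the variable $\ln(W_p(B)/Q(B))$ has mean at most $S$ and variance bounded uniformly in $p$.

Fix $0<\delta<R-S$. By Chebyshev's inequality, a codeword with decoding region $D$ is decoded correctly with probability at most $O(1/\ell)+e^{\ell(S+\delta)}Q^{\otimes\ell}(D)$. The regions are disjoint, so the average success probability tends to $0$. In particular, $\mathbf P[T\le n-1]\to0$.

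3) Apply the same argument to the channel $p\mapsto X^{n-1}$. The probability of stopping within $n-1$ reads and being correct tends to $0$. So does the probability of stopping within $n-1$ reads and being wrong. ∎

Problem 1 is therefore solved, apart from the jump points, once we show that $S_q=U_q$ and compute this value.

## IV. The Entropy of the Observed Set

The idea is to let the number of reads be a real variable. For positive weights $(p_a)_{a\in B}$ on a set $B$ of size $k$, write $p(J)=\sum_{a\in J}p_a$ and

$$w_B(x)\triangleq\sum_{\emptyset\ne J\subseteq B}(-1)^{k-|J|}\,p(J)^x .$$

If $p$ is a composite symbol, inclusion–exclusion gives $W_p(B)=w_B(n)$ and

$$\sum_{\emptyset\neq B\subseteq\operatorname{supp}p}w_B(x)=1\qquad\text{for all real }x.\tag{3}$$

Let $\xi_a$ be independent and uniform on $[0,1]$. Writing a $k$-fold difference as an integral of a $k$-th derivative gives, for $x>k-1$ and $\tau\ge0$,

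$$\sum_{J\subseteq B}(-1)^{k-|J|}\big(\tau+p(J)\big)^x=(x)_k\Big(\prod_{a\in B}p_a\Big)\,\mathbf E\Big(\tau+\sum_{a\in B}p_a\xi_a\Big)^{x-k}.\tag{4}$$

For $\tau=0$ the left side is $w_B(x)$.

We need a comparison of moments, which is proved in Appendix A.

**Lemma 1.** Let $z>0$ and $X=z+\sum_ap_a\xi_a$, where the sum is finite, possibly empty, and all $p_a>0$. Let $\Theta$ be independent of $X$, with density $1-|\theta|$ on $[-1,1]$. Put $M_\delta(\mu)=\mathbf E(X+\delta\Theta)^\mu$. For every integer $m\ge1$ and every $0<\delta<z$,

$$\frac{M_\delta'(m)}{M_\delta(m)}\le\frac{M_z'(m)}{M_z(m)}.$$

Denote $g_k\triangleq\rho_k-\ln\sigma_k(n)$. The next lemma treats each possible observed set separately.

**Lemma 2.** For integers $1\le k\le n$ and positive weights on a set $B$ of size $k$,

$$\Phi\triangleq n\,\frac{w_B'(n)}{w_B(n)}-\ln w_B(n)\ \ge\ g_k ,$$

with equality when the weights are equal.

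*Proof.* Multiplying all weights by $c$ multiplies $w_B(x)$ by $c^x$ and leaves $\Phi$ unchanged. If all weights are $1$, then $w_B=\sigma_k$. This proves the equality statement and the case $k=1$.

Suppose that $k=n$. By (4),

$$\Phi=\text{const}+n\,\mathbf E\ln\sum_ap_a\xi_a-\sum_a\ln p_a .$$

This is a convex symmetric function of the vector $(\ln p_a)_a$. Averaging that vector over all permutations gives $\Phi\ge g_k$.

Now suppose that $k\ge2$ and $m=n-k\ge1$. Let two of the weights be $z+\delta$ and $z-\delta$, with $0<\delta<z$. Form $X$ from $z$ and the other $k-2$ weights. For any function $f$,

$$f(2z)-f(z+\delta)-f(z-\delta)+f(0)=[f(2z)-2f(z)+f(0)]-[f(z+\delta)-2f(z)+f(z-\delta)].$$

Taking differences in the other weights and applying (4) to both brackets gives

$$w_B(x)=c(x)\,\big[z^2M_z(x-k)-\delta^2M_\delta(x-k)\big],$$

where $c(x)$ is positive near $x=n$ and does not depend on $\delta$. Replacing both weights by $z$ deletes the second term. This increases $w_B(n)$, and by Lemma 1 it does not increase $w_B'(n)/w_B(n)$. Hence it does not increase $\Phi$.

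Repeatedly averaging the largest and the smallest weight leads in the limit to equal weights. The claim follows by continuity. ∎

Summing Lemma 2 over all sets gives the main inequality.

**Theorem 2.** For every distribution $p$ on a finite set and every $n\ge1$, the observed set of $n$ samples satisfies

$$H(B)\ge\mathbf E\,g_{|B|}.$$

Equality holds if $p$ is uniform of weight at most $n$.

*Proof.* Multiply the inequality of Lemma 2 by $w_B(n)$ and sum over the nonempty subsets of the support with $|B|\le n$. Using the derivative of (3), we get

$$H(B)\ \ge\ \mathbf E\,g_{|B|}-n\sum_{|B|\le n}w_B'(n)\ =\ \mathbf E\,g_{|B|}+n\sum_{|B|>n}w_B'(n).\tag{5}$$

It remains to show that the last sum is nonnegative. Order the support, and group the sets of size greater than $n$ by their first $n+1$ elements $B_0$. Let $\tau$ be the total mass of the symbols that come after all elements of $B_0$. The sum of $w_B(x)$ over this group is

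$$\sum_{J\subseteq B_0}(-1)^{n+1-|J|}\big(\tau+p(J)\big)^x .$$

It vanishes at $x=n$, being a difference of order $n+1$ of a polynomial of degree $n$. By (4), it is nonnegative for $x>n$. Its derivative at $n$ is therefore nonnegative.

If $p$ is uniform of weight at most $n$, then Lemma 2 is tight for every $B$, and the last sum in (5) is empty. ∎

## V. Optimal Mixtures

Theorem 2 will give $S_q(n)\le\Lambda_q(n)$. To show that uniform symbols attain this bound, we need the numbers $\rho_k$ to grow quickly enough.

**Lemma 3.** For integers $1\le k<n$,

$$\rho_{k+1}-\rho_k\ \ge\ \max\Big\{\ln16,\ \frac n{k+1}\Big\}.$$

*Proof.* Put $c=(k+1)/k$ and $a=\ln c$. We first prove that

$$\rho_{k+1}-\rho_k\ge\frac{na}{1-e^{-a(n-k)}}.\tag{6}$$

Let $s_k=\sigma_k/k!$. Inequality (6) says that

$$f(x)=\frac{s_{k+1}(x)}{s_k(x)\,(c^{x-k}-1)}$$

has a nonnegative logarithmic derivative at $n$. For $k=1$ we have $f\equiv1$, so let $k\ge2$.

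We use Descartes' rule for exponential sums [18, Part V]. It states that a nonzero sum $\sum_i\alpha_ib_i^x$ with $0<b_1<b_2<\cdots$ has at most as many real zeros, counted with multiplicity, as $(\alpha_i)$ has sign changes.

The rule shows that the zeros of $s_k$ are exactly $1,\dots,k-1$ and are simple. So the numerator and denominator of $f$ both have simple zeros at $1,\dots,k$ and no others. Hence $f$ extends to a positive analytic function on $\mathbb R$. Its limits at $-\infty$ and $+\infty$ are $1/k$ and $c^{k-1}/k>1/k$. It therefore suffices to show that $f$ is injective.

Write $s_k(x)=\sum_j\beta_jj^x$, where $\beta_j=(-1)^{k-j}/(j!\,(k-j)!)$. For $\gamma>0$ consider

$$s_{k+1}(x)-\gamma\,s_k(x)(c^{x-k}-1).$$

Its bases are $1<c<2<2c<\dots<k<kc=k+1$. The coefficient of the base $j\le k$ is $\beta_j\big(\gamma-\frac1{k+1-j}\big)$. The coefficient of the base $jc$, for $j<k$, is $-\gamma c^{-k}\beta_j$.

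Let $\epsilon_j$ be the sign of $\gamma-\frac1{k+1-j}$. We count zero as positive, which cannot reduce the number of sign changes. Up to a common factor, the signs at the bases $j,\ jc,\ j+1$ are $\epsilon_j,\ -1,\ -\epsilon_{j+1}$. They contain one change if $\epsilon_j=\epsilon_{j+1}$, and at most two otherwise. The second case occurs at most once, because $\epsilon_j$ is nonincreasing. Including the last base, there are at most $k+1$ changes.

The points $1,\dots,k$ already account for $k$ zeros, so $f(x)=\gamma$ has at most one solution. This proves (6).

The right side of (6) is at least $na\ge n/(k+1)$. For $k=1$ it equals $n\ln2/(1-2^{1-n})$, which is at least $\ln 16$ for every integer $n\ge2$. For $k\ge2$ we have $ka\ge\ln(9/4)$. Minimizing over $y$ then gives

$$y+e^{ka-y}\ln16\ \ge\ 1+ka+\ln\ln16\ >\ 2.83\ >\ \ln16 .$$

With $y=na$, this says that the right side of (6) exceeds $\ln16$. ∎

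We can now compute both capacities.

**Theorem 3.** For all $q$ and $n$ it holds that $S_q(n)\le\Lambda_q(n)$. If $q\le17$, or if $n\ge q\ln q$, then

$$U_q(n)=S_q(n)=\Lambda_q(n).$$

*Proof.* Let $n\ge1$ and write $\Lambda=\Lambda_q(n)$. By (1), $Q(B)=e^{-\Lambda-g_{|B|}}$ is a probability distribution on the nonempty sets of size at most $n$. Theorem 2 gives

$$D(W_p\|Q)=\Lambda+\mathbf E\,g_{|B|}-H(B)\le\Lambda$$

for every $p$, with equality for uniform symbols of weight at most $n$. Hence $S_q(n)\le\Lambda$. It remains to find an input on these uniform symbols whose output law is $Q$.

Let $r_k=e^{-\rho_k}$ for $k\le n$ and $r_k=0$ for $k>n$. Define

$$c_\omega=\sum_{j=0}^{q-\omega}(-1)^j\binom{q-\omega}j\,r_{\omega+j},\qquad \pi(A)=e^{-\Lambda}\,|A|^n\,c_{|A|}.\tag{7}$$

Under either hypothesis, Lemma 3 gives $(q-k)\,r_{k+1}\le r_k$ for $1\le k<q$. The terms of the alternating sum are then nonincreasing in absolute value, so $c_\omega\ge0$. Also, $c_\omega=0$ for $\omega>n$.

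Möbius inversion gives $\sum_{A\supseteq B}c_{|A|}=r_{|B|}$. Together with (2), this yields

$$\sum_A\pi(A)\,W_A(B)=e^{-\Lambda}\sigma_{|B|}(n)\,r_{|B|}=Q(B).$$

Summing over $B$ shows that $\pi$ is a probability distribution. Its mutual information is $\sum_A\pi(A)D(W_A\|Q)=\Lambda$. ∎

The construction does not cover every $n$ beyond $q=17$, since $c_1=1-(q-1)/16$ when $n=2$. Combining Theorems 1 and 3 gives the main result.

**Corollary 1.** Let $2\le q\le17$ and $n\ge1$. If $\Lambda_q(n-1)<R<\Lambda_q(n)$, then

$$\lim_{\ell\to\infty}E_q(\ell,R)=n,$$

and codes over uniform symbols attain the limit.

The values $\Lambda_q(n)=U_q(n)$ are nondecreasing and tend to $\ln(2^q-1)$. At any larger rate, two codewords have the same supports, so $E_q(\ell,R)=\infty$. Thus the only rates left out are the values $\Lambda_q(n)$ and their limit.

**Example 2.** For the four nucleotides, the thresholds in bits per position are approximately as follows.

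| reads $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|
| $\Lambda_4(n)/\ln2$ | 2 | 2.25 | 2.65 | 2.97 | 3.21 | 3.38 | 3.61 | 3.73 | 3.91 |

The rate of Example 1 is $\log_26\approx2.58$ bits. At this rate the optimal coverage depth tends to $3$, compared with $\log_2\ell+O(1)$ in that example. For $n=3$, the input (7) uses pure nucleotides, pairs and triples with frequencies of about $52.0\%$, $45.5\%$ and $2.5\%$.

## VI. Analysis of Decoders That May Err

A decoder that may err can also use the number of times each symbol was seen. We now identify cases in which this does not raise the capacity.

Consider a permutation-invariant input on uniform symbols, with probability $\pi_\omega$ on weight $\omega$. Its output law $Q$ gives a sequence with $k$ distinct symbols the probability

$$e^{-\varphi(k)}=\sum_\omega\pi_\omega\,\omega^{-n}\frac{(\omega)_k}{(q)_k}.\tag{8}$$

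Thus $\varphi$ is nondecreasing. In each use below it is finite for $k\le\min\{n,q\}$. Put

$$F(p)\triangleq D(p^{\otimes n}\|Q)=\mathbf E\,\varphi(K)-nH(p),$$

so that $C_q(n)\le\max_pF(p)$.

Fix two base symbols of total mass $s$. Let $p^t$ give them masses $st$ and $s(1-t)$, with the other masses unchanged. Let $N$ be the number of samples in this pair, and let $K'$ be the number of distinct other symbols seen. Given $N\ge2$, both symbols appear with probability $b_N(t)=1-t^N-(1-t)^N$. Hence

$$F(p^t)-F(p^0)=\mathbf E\big[(\varphi(K'+2)-\varphi(K'+1))\,b_N(t);\,N\ge2\big]-ns\,h(t).\tag{9}$$

Let $y=(1-2t)^2$ and $\theta=h(t)/\ln2$. The series $1-\theta=\sum_{j\ge1}y^j/(2j(2j-1)\ln2)$ has coefficients that sum to $1$, and the first is less than $3/4$. Together with the binomial theorem, this gives

$$\theta\ge1-\frac{3y+y^2}4,\qquad \frac{b_N(t)}{b_N(1/2)}=1-\frac{\sum_{j\ge1}\binom N{2j}y^j}{2^{N-1}-1}.\tag{10}$$

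Call a maximizer of $F$ *extremal* if it has the smallest possible support size and, subject to that, the smallest $\sum_ap_a^2$. One exists by compactness.

**Claim 1.** Suppose that two positive masses of an extremal maximizer $p^t$ satisfy

$$F(p^t)-F(p^0)\le\theta\,\big(F(p^{1/2})-F(p^0)\big).\tag{11}$$

Then these masses are equal.

*Proof.* Otherwise, extremality implies that neither $p^0$ nor $p^{1/2}$ is a maximizer. But (11) bounds $F(p^t)$ by a convex combination of their values. ∎

**Theorem 4.** If $n\le4$, then $C_q(n)=U_q(n)$ for every $q$. If $q\le17$ and $n\ge5$, then $C_q(n)>U_q(n)$.

*Proof.* Let $n\le4$ and take an input that attains $U_q(n)$. Then $F\le U_q(n)$ on uniform symbols. The ratio in (10) equals $1-y$ for $N=2,3$ and $1-(6y+y^2)/7$ for $N=4$, so it is at most $\theta$. Since $\varphi$ is nondecreasing, (9) implies (11) for every pair. By Claim 1, an extremal maximizer is uniform, and therefore $C_q(n)\le U_q(n)$.

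Now let $q\le17$ and $n\ge5$, and take the input (7). Then $\varphi(k)=\Lambda_q(n)+\rho_k$, where $\rho_1=0$ and $\rho_2\,b_n(1/2)=n\ln2$. For $p=(t,1-t,0,\dots,0)$ we obtain

$$F(p)-\Lambda_q(n)=n\ln2\left(\frac1{2\ln2}-\frac{\binom n2}{2^{n-1}-1}\right)y+O(y^2).$$

This is positive for small $y>0$. Hence the input (7), which attains $U_q(n)$, does not attain $C_q(n)$. ∎

By Theorem 1, allowing a vanishing error probability therefore does not lower the limit in Corollary 1 when $n\le5$. For large base alphabets, uniform symbols remain exactly optimal for many more reads. The proof is in Appendix B.

**Theorem 5.** For every $0<\varepsilon<1$ there is $q_0$ such that $C_q(n)=S_q(n)=U_q(n)$ whenever

$$q\ge q_0\qquad\text{and}\qquad n\le(1-\varepsilon)\,\frac{4\sqrt{q/e}}{\ln q}.$$

## VII. Results for Large Base Alphabets

For the remaining parameters we bound the possible advantage of nonuniform mixtures under certain recovery. The proof uses standard Poissonization.

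**Theorem 6.** For all $q$ and $n$ it holds that $S_q(n)\le U_q(n)+3\ln q+3$.

*Proof.* By Theorems 3 and 4, we may assume that $q\ge18$ and $2\le n\le q^2$. Let $u(x)=1-(1-x)^n$. We use the fact that a Poisson variable with integer mean $j\ge1$ equals $j$ with probability at least $1/(e\sqrt j)$.

With a Poisson number of reads of mean $n$, the observed set has a product law $\widetilde W_p$, and $W_p\le e\sqrt n\,\widetilde W_p$. Cross-entropy is at least entropy in each coordinate, so

$$H(W_p)\ge\sum_ah(u(p_a))-\ln(e\sqrt n).$$

For a random input $p$, let $Z$ be the mass of a uniformly chosen base symbol. Subadditivity and concavity give $H(B)\le q\,h(\mathbf Eu(Z))$. Thus

$$S_q(n)\le q\Gamma+\ln(e\sqrt n),\qquad \Gamma=\max_{Z\in[0,1],\ \mathbf EZ\le1/q}\big[h(\mathbf Eu(Z))-\mathbf Eh(u(Z))\big].$$

Here $\Gamma$ is the capacity of a binary-output channel with a cost constraint. The unconstrained optimum has $\mathbf EZ=1/2$, so the constraint is tight and has a Lagrange multiplier $\nu>0$. The optimal law of $v=u(Z)$ is supported on the maximizers of $-h(v)+\nu(1-v)^{1/n}$ plus an affine function of $v$.

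The second derivative of this function changes sign once, from positive to negative. It therefore has at most one maximizer other than $0$. So, for some real $w\in[1,q]$, the optimal $Z$ equals $1/w$ with probability $w/q$ and is $0$ otherwise. Consequently,

$$q\Gamma=\max_{1\le w\le q}G(w),\qquad G(w)=q\,h\Big(\frac wq\,u(1/w)\Big)-w\,h\big(u(1/w)\big).$$

Let $w$ be optimal and $\omega=\lfloor w\rfloor$. The quantity $G(w)/q$ is the mutual information of a Z-channel with input probability $w/q$ and detection probability $u(1/w)$. It is concave in the first parameter and increasing in the second. Since $G(w)\le q\,h(w/q)\le w\ln(eq)$, we get

$$G(\omega)\ge\frac\omega w\,G(w)\ge q\Gamma-\ln(eq).$$

Finally, use all symbols of weight $\omega$ with equal probability. We have $\binom qk\ge e^{qh(k/q)}/(e\sqrt k)$ and $\binom\omega k\le e^{\omega h(k/\omega)}$. The function $k\mapsto qh(k/q)-\omega h(k/\omega)$ is convex, and $\mathbf EK=\omega\,u(1/\omega)$. Jensen's inequality gives

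$$U_q(n)\ge\mathbf E\ln\frac{\binom qK}{\binom\omega K}\ge G(\omega)-\ln(e\sqrt n).$$

The three losses add up to $\ln(nq)+3\le3\ln q+3$. ∎

This determines the coverage depth to first order at rates proportional to $q$.

**Corollary 2.** Fix $0<r<\ln2$, and let $\alpha>0$ be the solution of

$$r=\max_{0<\beta\le1}\Big[h\big(\beta(1-e^{-\alpha/\beta})\big)-\beta\,h\big(e^{-\alpha/\beta}\big)\Big].$$

As $q\to\infty$, both $\liminf_\ell E_q(\ell,rq)$ and $\limsup_\ell E_q(\ell,rq)$ equal $(\alpha+o(1))q$.

*Proof.* The right side is continuous and strictly increasing in $\alpha$, from $0$ to $\ln2$. If $n/q\to\alpha$, then $G(\beta q)/q$ converges to the bracket uniformly for $\beta$ bounded away from $0$. Both expressions are at most $h(\beta)$, so the maxima converge as well. By the proof of Theorem 6, $U_q(n)/q$ and $S_q(n)/q$ have this same limit. Apply this with $\alpha$ slightly increased and slightly decreased, and use Theorem 1. ∎

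We expect that $S_q(n)=U_q(n)$ always. We have not proved this for $q\ge18$ and $5\le n<q\ln q$ outside the range of Theorem 5.

## Appendix A

*Proof of Lemma 1.* Put $\lambda=M_z'(m)/M_z(m)$ and $\psi(v)=v^m(\ln v-\lambda)$, and let

$$\Psi(\delta)=M_\delta'(m)-\lambda M_\delta(m)=\mathbf E\,\psi(X+\delta\Theta).$$

The function $\Psi$ is continuous on $[0,z]$ and $\Psi(z)=0$. We must show that $\Psi\le0$. Since $X\ge z$, Taylor expansion gives, for $\delta<z$,

$$\Psi(\delta)=\sum_{i\text{ even}}\frac{2a_i}{(i+2)!}\,\delta^i,\qquad a_i=\mathbf E\,\psi^{(i)}(X).$$

Let $\eta_m=1+\frac12+\dots+\frac1m$ and $\eta_0=0$. The derivatives of $\psi$ are

$$\psi^{(i)}(v)=(m)_i\,v^{m-i}\,(\ln v-\lambda+\eta_m-\eta_{m-i})\qquad(0\le i\le m),$$

$$\psi^{(m+j)}(v)=(-1)^{j-1}\,m!\,(j-1)!\,v^{-j}\qquad(j\ge1).$$

*The first coefficients.* If a nonnegative variable $X$ has a log-concave density, then $\mathbf EX^\mu/\Gamma(\mu+1)$ is log-concave in $\mu\ge0$, where $\Gamma$ is Euler's function [16], [17]. The same holds if $X$ is a positive constant. Our $X$ is of one of these two kinds.

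For $i\le m$, the coefficient $a_i$ has the sign of

$$\frac{d}{d\mu}\ln\frac{\mathbf EX^\mu}{\Gamma(\mu+1)}\bigg|_{\mu=m-i}+\text{const},$$

where the constant does not depend on $i$. This expression is nondecreasing in $i$. Let $d$ be the largest even integer smaller than $m$. Then there is an even $i_0\in[0,d]$ such that $a_i\le0$ for even $i<i_0$, and $a_i\ge0$ for even $i\in(i_0,d]$.

*The tail.* Let $\Psi_1$ be the part of the series with $i>d$. We claim that $\delta^{-d}\Psi_1(\delta)$ is nondecreasing on $(0,z)$. It is then nonnegative, since it tends to $0$ at $0$.

If $m$ is odd, all coefficients of $\Psi_1$ are positive. If $m$ is even, the derivative of $\delta^{-d}\Psi_1(\delta)$ is a positive multiple of

$$\frac{a_m}{m!}-\sum_{j\ge1}\frac{(j+1)\,(2j-1)!\,(m+2)!}{(m+2j+2)!}\,\mathbf E\Big(\frac\delta X\Big)^{2j}.$$

Since $m\ge2$, the $j$-th term of the sum is at most

$$\frac{12}{2j(2j+1)(2j+3)(2j+4)}\le\frac1{10j^2},$$

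so the sum is less than $1/2$.

To bound $a_m$, let $s=2z+\sum_ap_a$. Since $X+z\Theta\le s$, we have $\lambda\le\ln s$. Also, $X/s$ is a convex combination of $1/2$ and the $\xi_a$. Concavity of the logarithm gives $\mathbf E\ln X\ge\ln s-1$. Hence

$$a_m/m!=\mathbf E\ln X-\lambda+\eta_m\ge\eta_2-1=1/2,$$

which proves the claim.

After division by $\delta^{i_0}$, each term of $\Psi$ with $i\le d$ is nondecreasing, and so is the tail. Thus $\delta^{-i_0}\Psi(\delta)$ is nondecreasing on $(0,z]$ and vanishes at $z$. It follows that $\Psi\le0$. ∎

## Appendix B

*Proof of Theorem 5.* By Theorem 4, assume that $n\ge5$. All asymptotic statements are for $q\to\infty$, uniformly in the allowed $n$. Define $L$ and $\omega_0$ by

$$\omega_0=\frac{(n-1)L}2=qe^{-L}.$$

The value $\omega_0$ increases with $n$, and at the largest allowed $n$ we have $L\sim\frac12\ln q$. Hence $\omega_0\le(1-\varepsilon+o(1))\sqrt{q/e}$. For large $q$ it follows that

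$$\tfrac12\ln q\le L\le\ln q,\qquad L-1-\ln\omega_0\ge\varepsilon.\tag{12}$$

Restrict the channel to uniform symbols with weights in $\Omega=\{\omega:|\omega/\omega_0-1|\le\varepsilon/10\}$. Take a permutation-invariant optimal input for this restricted channel, and define $\varphi$ and $F$ from it. Then $F\le U_q(n)$ on these symbols. It suffices to show that an extremal maximizer $p$ of $F$ is one of them.

By (8), $\varphi(k+1)-\varphi(k)=\ln\frac{q-k}{\bar\omega-k}$, where $\bar\omega$ is a weighted average of elements of $\Omega$. Since $n=O(\omega_0/L)$,

$$|\varphi(k+1)-\varphi(k)-L|\le\varepsilon/5\qquad(1\le k<n).\tag{13}$$

*The support is small.* Let $x\le x'$ be two positive masses of $p$. Both symbols appear with probability at most $n^2xx'$, and $h(t)\ge t$ for $t\le1/2$. By (9) and (13), merging them changes $F$ by at least $nx-2Ln^2xx'$. Hence $x'\ge1/(2Ln)$, and the support has at most $2Ln+1=o(q)$ elements.

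*Every mass is at most $1/(10n)$.* Suppose that a mass $x$ is larger. Split it equally among $J=\lceil x\omega_0\rceil$ symbols, using symbols outside the support. The expected number of these symbols that are seen is at least

$$nx-\binom n2\frac{x^2}J\ge nx\Big(1-\frac1L\Big).$$

Splitting never decreases $K$, and it increases $H(p)$ by $x\ln J$. By (13), the change in $F$, divided by $nx$, is at least

$$\Big(L-\frac\varepsilon5\Big)\Big(1-\frac1L-\frac{1-(1-x)^n}{nx}\Big)-\ln J.\tag{14}$$

The last fraction decreases in $x$ and is below $0.97$ at $x=1/(10n)$. There are two cases.

- If $nx\le q^{1/1000}$, then $\ln J\le\ln(nxL)\le\frac1{1000}\ln q+\ln L$. So (14) is positive by (12).
- If $nx>q^{1/1000}$, then $L/(nx)=o(1)$. So (14) is at least $L-1-\ln\omega_0-\varepsilon/5-o(1)$, which is positive by (12).

Both cases contradict the maximality of $p$.

*The positive masses are equal.* Every pair now has total mass $s\le1/(5n)$, so $ns/(1-s)\le1/4$. Let $\zeta_j$ be the fraction of the expectation in (9), at $t=1/2$, that comes from the event $N=j$. Comparing with $j=2$ and using (13), we get

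$$\zeta_j\le4\,\frac{\mathbf P[N=j]}{\mathbf P[N=2]}\le\frac{8\cdot4^{2-j}}{j!},\qquad\text{so}\qquad\sum_{j\ge4}(j-1)\zeta_j\le\frac1{12}.$$

For $j=2,3$, the ratio $b_j(t)/b_j(1/2)$ equals $1-y$. For $j\ge4$ it is at most $1$. It is also at most $(j-1)(1-y)$, because $b_j(t)\le2(j-1)t(1-t)$ and $b_j(1/2)\ge1/2$. A convex combination of these two bounds is $1-y+(j-1)y(1-y)$. By (10),

$$\sum_j\zeta_j\,\frac{b_j(t)}{b_j(1/2)}\le1-y+\frac{y(1-y)}{12}\le\theta .$$

This gives (11). By Claim 1, $p$ is uniform, of some weight $\omega$ with $10n\le\omega\le2Ln+1$.

*The weight lies in $\Omega$.* For any uniform symbol of weight $\omega\ge10n$,

$$\Big(1-\frac n\omega\Big)\binom n2\frac1\omega\ \le\ \mathbf E(n-K)\ \le\ \binom n2\frac1\omega .$$

With $v=\omega/\omega_0$, inequality (13) therefore gives

$$\frac Fn=\frac{\varphi(n)}n-\ln\omega_0-\ln v-\frac\kappa v,$$

where $\kappa\ge0.8$ and $\kappa=1+O(1/L+n/\omega)$. Comparing $p$ with a symbol of weight $\lfloor\omega_0\rfloor$ shows that $\ln v+\kappa/v\le1+o(1)$.

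Thus $v$ is bounded away from $0$, so $n/\omega=O(1/L)$ and $\kappa\to1$. The function $\ln v+1/v$ has its unique minimum $1$ at $v=1$. Hence $v\to1$, and $\omega\in\Omega$ for large $q$. ∎
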